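# Critical Discount Factors for On-Policy Sparse Recovery with OMP-BR

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bellman error is a common guide to feature selection in reinforcement learning. The greedy algorithm OMP-BR adds the feature most correlated with this error, then refits by minimizing it. This paper asks whether OMP-BR recovers a sparse value function in a number of iterations that does not depend on the size of the dictionary. We settle the question for exact data, orthonormal features, and states weighted by a stationary distribution. If the discount factor satisfies $0<\gamma<\sqrt3/2$, the worst case for an $m$-sparse value function ($m\ge2$) is $\Theta(m\log^2m)$ iterations. If $\gamma\ge\sqrt3/2$, OMP-BR can fail altogether on a 2-sparse value function that the related algorithms OMP-TD and OMP-BRM both recover in two iterations. For reversible chains the same dichotomy holds, with critical discount $2\sqrt2/3$. The positive results extend to approximately sparse value functions and to dictionaries with a sufficiently small restricted isometry constant.

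## 1. Introduction

Choosing a few useful features from a large dictionary is a recurring task in reinforcement learning (RL). Many methods proceed greedily: they fit a value function, inspect its Bellman error, and add a feature that resembles the error (Parr et al., 2007; Johns, 2010; Geramifard et al., 2013). The premise is that whatever the fit lacks will be visible in its Bellman error.

Painter-Wakefield & Parr (2012) examined this premise for three relatives of orthogonal matching pursuit (OMP). OMP-TD follows the Bellman error of the temporal difference (TD) fixed point. OMP-BR, which they attribute to Johns (2010), follows the error left by Bellman residual minimization (BRM). OMP-BRM also fits by BRM, but selects among transformed features, and so inherits guarantees from regression. They showed that the first two algorithms can waste arbitrarily many iterations, even with orthonormal features.

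The example behind that conclusion gives equal weight to many copies of a state, all feeding one successor. Such a weighting is not stationary. This leaves a natural question: *with on-policy weighting, does minimizing the Bellman error leave enough of it to find the missing features?*

We show that the answer changes abruptly at $\gamma=\sqrt3/2\approx0.866$, or at $2\sqrt2/3\approx0.943$ for reversible chains. Below these values, with exact data and orthonormal features, OMP-BR recovers every $m$-sparse value function in $O(m\log^2m)$ iterations, and this order is attained. At and above them, the minimized error can be exactly uncorrelated with a missing feature. To our knowledge these are the first such iteration bounds for OMP-BR. We also find the critical discount at which this loss of correlation becomes possible for each mixture of TD and BRM. Pure TD is the only mixture that avoids it at every discount.

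## 2. Framework and Notation

We consider a Markov reward process with transition operator $P$, reward $R$, and discount $\gamma\in(0,1)$. The state space may be finite or continuous. Functions of the state lie in $L_2(\mu)$, where $\mu$ is stationary for $P$; this is what we mean by *on-policy*. Then $\|P\|\le1$ (Tsitsiklis & Van Roy, 1997). The chain is *reversible* if $P$ is self-adjoint. All inner products are computed exactly. We write

$$A=I-\gamma P,\qquad H=\frac1{1-\gamma},\qquad c=\sqrt{1-\gamma^2}.$$

The value function solves $AV^*=R$. The Bellman residual of $V$ is $R-AV=A(V^*-V)$, and $\|f\|\le H\|Af\|$ for all $f$.

A dictionary $\Phi$ consists of features $\varphi_1,\dots,\varphi_k$, which need not span $L_2(\mu)$. The features indexed by $\mathcal I$ form $\Phi_{\mathcal I}$. We call $V^*$ *$m$-sparse* if it is a combination of at most $m$ features. The dictionary is a *$\delta$-isometry of order $p$* if

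$$(1-\delta)\|w\|_2^2\le\|\Phi w\|^2\le(1+\delta)\|w\|_2^2$$

whenever $w$ has at most $p$ nonzero entries. By polarization, $|\langle\Phi x,\Phi y\rangle|\le\delta\|x\|_2\|y\|_2$ when $x$ and $y$ have disjoint supports of total size at most $p$. Orthonormal dictionaries have $\delta=0$ at every order.

For $\xi\in[0,1]$, the *$\xi$-fit* on $\mathcal I$ is the $V\in\operatorname{span}\Phi_{\mathcal I}$ satisfying

$$\langle R-AV,\ (I-\xi\gamma P)\varphi_i\rangle=0\qquad(i\in\mathcal I).\tag{1}$$

It exists and is unique because $(1-\xi)\langle Af,f\rangle+\xi\|Af\|^2>0$ for $f\ne0$. The choice $\xi=0$ gives the TD fixed point. The choice $\xi=1$ gives the BRM fit, which minimizes $\|R-AV\|$. Intermediate values give the hybrids of Baird (1995) and Johns et al. (2009).

**Algorithm 1** OMP-BR

> **Input:** $\Phi$, $P\Phi$, $R$, $\gamma$, and a threshold $\beta\ge0$.
> **Output:** An approximate value function.
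>
> Set $\mathcal I_0=\emptyset$ and $V_0=0$. For $t=0,1,\dots$:
> 1. Set $r_t=R-AV_t$. If no feature remains, return $V_t$.
> 2. Choose $j_t\notin\mathcal I_t$ maximizing $|\langle\varphi_j,r_t\rangle|$, and call the maximum $g_t$.
> 3. If $g_t\le\beta$, return $V_t$.
> 4. Set $\mathcal I_{t+1}=\mathcal I_t\cup\{j_t\}$, and let $V_{t+1}$ be the BRM fit on $\mathcal I_{t+1}$.

We take $\beta=0$, break ties arbitrarily, and hold $V_t$ constant after the algorithm returns. OMP-TD differs only in using the TD fixed point in step 4. OMP-BRM differs only in using $|\langle A\varphi_j,r_t\rangle|$ in step 2.

## 3. Prior Art

### 3.1. OMP for Regression

Tropp (2004) gave a condition under which OMP recovers an $m$-sparse target in $m$ iterations. Zhang (2011) showed that extra iterations permit much weaker assumptions: if the Gram matrix has condition number $\kappa$, then $O(m\kappa\log2\kappa)$ iterations suffice. Livshitz & Temlyakov (2014) developed this approach further. Our grouping of iterations by scale follows the spirit of these proofs.

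These analyses rely on every selected feature reducing the residual appreciably. An OMP-BR iteration may not reduce it at all, because the algorithm selects with $\Phi$ and fits with $A\Phi$. Schnass & Vandergheynst (2008) studied OMP with such a separate sensing dictionary, using coherence conditions that exclude wrong selections. Here wrong selections occur, and the task is to count them.

### 3.2. Feature Selection in RL

Painter-Wakefield & Parr (2012) transferred Tropp's theorem to OMP-BRM. Zhang's theorem transfers in the same way, and gives $O(m)$ iterations for on-policy orthonormal features at any fixed $\gamma$. For selection guided by the TD error, Parr et al. (2007) and Geramifard et al. (2013) bound the improvement from adding one feature. Geist et al. (2012) and Hao et al. (2021) analyze $L_1$ estimators. Scherrer (2010) compares TD and BRM on a fixed set of features. None of these results gives an iteration bound for OMP-BR.

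## 4. Sparse Recovery in OMP-BR

Let $N(m,\gamma)$ be the supremum of the number of iterations OMP-BR needs to reach $V^*$. The supremum ranges over on-policy problems with discount $\gamma$, orthonormal dictionaries of any size, and $m$-sparse $V^*$. A run that returns without reaching $V^*$ counts as infinite. Define $N_{\rm rev}(m,\gamma)$ likewise for reversible chains.

**Theorem 1** *For $m\ge2$, with implied constants depending only on $\gamma$,*

$$N(m,\gamma)=\begin{cases}\Theta(m\log^2m),&0<\gamma<\sqrt3/2,\\ \infty,&\sqrt3/2\le\gamma<1,\end{cases}$$

$$N_{\rm rev}(m,\gamma)=\begin{cases}\Theta(m\log^2m),&0<\gamma<2\sqrt2/3,\\ \infty,&2\sqrt2/3\le\gamma<1.\end{cases}$$

This follows from Theorems 2, 3 and 4 below. We begin with the negative result.

### 4.1. Failure at and above the Critical Discount

A standard construction lets us describe examples by matrices.

**Lemma 1** *Let $Q$ be a real $d\times d$ matrix with $\|Q\|\le1$. There are a chain with stationary distribution $\mu$ and a linear isometry $\Psi:\mathbb R^d\to L_2(\mu)$ with $P\Psi=\Psi Q$. If $Q$ is symmetric, the chain can be taken finite and reversible.*

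**Proof** On $\mathbb R^d$, let $s'=Q^Ts+(I-Q^TQ)^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian vector. The standard Gaussian distribution is stationary, and $(\Psi x)(s)=x^Ts$ has the required properties.

If $Q=U\operatorname{diag}(q_i)U^T$ with $U$ orthogonal, use the uniform distribution on $\{\pm1\}^d$ instead. Flip coordinate $i$ independently with probability $(1-q_i)/2$, and set $(\Psi x)(s)=(U^Tx)^Ts$. □

It therefore suffices to specify vectors $\varphi_j$ and $V^*$, and a matrix $A$ with $\|I-A\|\le\gamma$. The reward is then $R=AV^*$.

**Theorem 2** *Let $\gamma\ge\sqrt3/2$ and $k\ge3$. There is an on-policy problem with $k$ orthonormal features and a nonzero $V^*\in\operatorname{span}\{\varphi_1,\varphi_2\}$ such that:*

1. *For every $\mathcal I$ with $2\notin\mathcal I$, the BRM fit is zero and its residual is orthogonal to $\varphi_2$. Hence OMP-BR returns the zero function.*
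2. *OMP-TD and OMP-BRM each recover $V^*$ in two iterations.*

*If $\gamma\ge2\sqrt2/3$, the chain can be taken finite and reversible.*

**Proof** (By construction) We first give a $3\times3$ matrix $A_0$ and vectors $u,v$ such that $r=A_0(u+v)$ satisfies

$$u\perp v,\qquad r\perp v,\qquad r\perp A_0u.\tag{2}$$

In the general case take

$$A_0=\frac14\begin{pmatrix}1&0&0\\-\sqrt2&2&0\\-1&2\sqrt2&4\end{pmatrix},\qquad u=(2,0,0),\qquad v=(0,\sqrt2,0).$$

Then $r=\frac12(1,0,1)$ and $A_0u=\frac12(1,-\sqrt2,-1)$. The first two columns of $I-A_0$ are orthogonal and have length $\sqrt3/2$, and the third is zero. Thus $\|I-A_0\|=\sqrt3/2$.

In the reversible case take

$$A_0=\frac13\begin{pmatrix}1&0&0\\0&3&-2\sqrt2\\0&-2\sqrt2&3\end{pmatrix},\qquad u=(2,2,2\sqrt2),\qquad v=(-1,1,0).$$

Then $r=\frac13(1,1,0)$ and $A_0u=\frac13(2,-2,2\sqrt2)$. The symmetric matrix $I-A_0$ has eigenvalues $2/3$ and $\pm2\sqrt2/3$.

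In both cases (2) holds, $\langle r,u\rangle>0$, and $u,v,r$ are linearly independent. Choose $h\in\mathbb R^3$ with

$$\langle h,u\rangle=0,\qquad\langle h,v\rangle=1,\qquad\langle h,r\rangle=-1.$$

Now work in $\mathbb R^3\oplus\mathbb R^{k-2}$. Let $\varphi_1=u/\|u\|$ and $\varphi_2=v/\|v\|$. Let $\varphi_3,\dots,\varphi_k$ be the coordinate vectors of the second summand, and let $\psi$ be their sum. Set

$$A=(A_0\oplus I)+\epsilon(\psi h^T+h\psi^T),\qquad V^*=u+v.$$

The requirement $\|I-A\|\le\gamma$ holds for $\epsilon=0$. It also holds for small $\epsilon>0$ if $\gamma>\|I-A_0\|$. The matrix $A$ is symmetric whenever $A_0$ is.

We have $R=r+\epsilon\psi$, $Au=A_0u$, and $A\varphi_j=\varphi_j+\epsilon h$ for $j\ge3$. Consequently $R\perp A\varphi_j$ for all $j\ne2$. The BRM fit on any set omitting feature 2 is therefore zero, and its residual is $R$. Since $R\perp\varphi_2$, part 1 follows.

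For part 2, first let $\epsilon=0$. Features $3,\dots,k$ then score zero against every residual in $\mathbb R^3$, under either selection rule. OMP-TD starts with $\varphi_1$. Its next residual is $Ae$ for some nonzero $e\in\operatorname{span}\{\varphi_1,\varphi_2\}$, and is orthogonal to $\varphi_1$. As $\langle Ae,e\rangle>0$, it is not orthogonal to $\varphi_2$, which is selected next.

OMP-BRM starts with $\varphi_2$. Its next residual is a nonzero element of $\operatorname{span}\{A\varphi_1,A\varphi_2\}$ orthogonal to $A\varphi_2$, so it selects $\varphi_1$ next. Both algorithms then fit $V^*$ exactly. All these choices are strict, so they persist for small $\epsilon>0$. □

A different rule for reading the correlations cannot repair this failure. Take $\epsilon=0$ and shuffle the labels $2,\dots,k$ at random. Suppose a procedure proposes feature sets and observes only the BRM weights and the correlations of the residual with the features. It receives the same answer until it tries the missing feature, so it must try at least $k/2$ features on average. This includes variants that discard features or keep a window of them.

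Strictly above the critical discount, the failure is also stable. With $\epsilon>0$, every feature except $\varphi_2$ has nonzero correlation with $R$. The correlations after each fit depend continuously on the functions $\varphi_j$, $P\varphi_j$ and $R$. After any sufficiently small perturbation, OMP-BR therefore still selects all $k-1$ other features before $\varphi_2$. One such perturbation aggregates the Gaussian chain over a fine finite partition and orthonormalizes the averaged features, keeping the coefficients of $V^*$. Thus the iteration count is unbounded on finite chains as well, for every $\gamma>\sqrt3/2$.

### 4.2. Recovery below the Critical Discount

The next lemma shows that (2) is impossible at any smaller discount. Its proof compares the error with its reflection in the span of the selected features.

**Lemma 2** *Let $r$ be the residual of the $\xi$-fit on $\mathcal I$, and let $v$ be the component of $V^*$ orthogonal to $\operatorname{span}\Phi_{\mathcal I}$. Then*

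$$\langle r,v\rangle\ge\frac{4c^2-\xi^2}{4(2-\xi)c^2}\,\|r\|^2.\tag{3}$$

*If $\xi=1$ and the chain is reversible, then also*

$$\langle r,v\rangle\ge\frac{3c-1}{4c^2}\,\|r\|^2.\tag{4}$$

**Proof** Let $V$ be the fit. Write $e=V^*-V=u+v$ with $u\in\operatorname{span}\Phi_{\mathcal I}$, and let $z=u-v$. Since $u\perp v$, we have $\|z\|=\|e\|$.

Put $G=\gamma P$, so that $Ge=e-r$. Squaring $\|e-r\|\le\gamma\|e\|$ gives

$$2\langle r,e\rangle\ge\|r\|^2+c^2\|e\|^2.$$

By (1), $\langle r,u\rangle=\xi\langle r,Gu\rangle$, and $2Gu=e-r+Gz$. Therefore

$$\begin{aligned}4\langle r,v\rangle&=2(2-\xi)\langle r,e\rangle+2\xi\|r\|^2-2\xi\langle r,Gz\rangle\\&\ge(2+\xi)\|r\|^2+(2-\xi)c^2\|e\|^2-2\xi\gamma\|r\|\|e\|\\&\ge\Big(2+\xi-\frac{\xi^2\gamma^2}{(2-\xi)c^2}\Big)\|r\|^2.\end{aligned}$$

The last step minimizes over $\|e\|$. Substituting $\gamma^2=1-c^2$ yields (3).

For (4), equation (1) says that $r\perp Au$. Since $z=2u-e$ and $A$ is self-adjoint, $\langle Ar,z\rangle=-\|r\|^2$. Let $\lambda=1/(1+c)$. Then

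$$\begin{aligned}\langle r,z\rangle&=\langle(I-\lambda A)r,z\rangle-\lambda\|r\|^2\\&\le\frac{\|(I-\lambda A)r\|^2}{2\lambda c^2}+\frac{\lambda c^2}{2}\|e\|^2-\lambda\|r\|^2.\end{aligned}$$

Using $2v=e-z$ and $e=A^{-1}r$, we obtain $2\langle r,v\rangle\ge\langle f(A)r,r\rangle$, where

$$f(x)=\frac1x+\lambda-\frac{(1-\lambda x)^2}{2\lambda c^2}-\frac{\lambda c^2}{2x^2}=2\lambda-\frac{(1-\lambda y)^2}{2\lambda c^2},\qquad y=x+\frac{c^2}{x}.$$

The spectrum of $A$ lies in $[1-\gamma,1+\gamma]$. On this interval $2c\le y\le2$, so $|1-\lambda y|\le(1-c)/(1+c)$. Hence

$$f(x)\ge\frac{4c^2-(1-c)^2}{2c^2(1+c)}=\frac{3c-1}{2c^2},$$

and (4) follows from the spectral theorem. □

For BRM, Lemma 2 gives $\langle r,v\rangle\ge\eta\|r\|^2$, where

$$\eta=\frac{3-4\gamma^2}{4(1-\gamma^2)}\ \text{ in general},\qquad\text{or}\qquad\eta=\frac{3\sqrt{1-\gamma^2}-1}{4(1-\gamma^2)}\ \text{ if reversible}.\tag{5}$$

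Both constants are at most 1. They are positive exactly below $\sqrt3/2$ and $2\sqrt2/3$, respectively.

A large correlation need not produce any progress in the iteration that uses it. However, many large correlations cannot all be drawn from a slowly changing residual. We quantify this with the dyadic argument of Rademacher (1922) and Menshov (1923).

**Lemma 3** *If $\Phi$ is a $\delta$-isometry of order $n$ with $\delta\le1$, then any $n$ consecutive iterations of OMP-BR, starting at time $a$, satisfy*

$$\sum_{t=a}^{a+n-1}g_t^2\le2\log_2^2(4n)\,\|r_a\|^2.$$

**Proof** Relabel time so that $a=0$. The selected features are distinct, so $\sum_{t<n}\langle\varphi_{j_t},f\rangle^2\le2\|f\|^2$ for every $f$.

Each $r_t$ is the projection of $R$ onto the orthogonal complement of $A\operatorname{span}\Phi_{\mathcal I_t}$. These subspaces are nested. The differences $d_t=r_t-r_{t+1}$ are therefore mutually orthogonal, with $\sum_t\|d_t\|^2\le\|r_0\|^2$.

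Let $p=\lceil\log_2n\rceil$. For $t<n$, the binary expansion of $t$ partitions $\{0,\dots,t-1\}$ into dyadic blocks $J(t,i)$, $0\le i<p$, where $J(t,i)$ is empty or has length $2^i$. Writing $d_J=\sum_{s\in J}d_s$, we have

$$r_t=r_0-\sum_{i<p}d_{J(t,i)}.$$

For fixed $i$, the distinct blocks $J$ that occur are disjoint, so

$$\sum_{t<n}\langle\varphi_{j_t},d_{J(t,i)}\rangle^2\le\sum_J\sum_{t<n}\langle\varphi_{j_t},d_J\rangle^2\le2\sum_J\|d_J\|^2\le2\|r_0\|^2.$$

The same bound holds for the term $r_0$. The triangle inequality in $\mathbb R^n$ gives $(\sum_tg_t^2)^{1/2}\le\sqrt2\,(p+1)\|r_0\|$, and $p+1\le\log_2(4n)$. □

The two lemmas yield a guarantee that needs neither exact sparsity nor exact orthonormality.

**Theorem 3** *Suppose that $\gamma<\sqrt3/2$, or that the chain is reversible and $\gamma<2\sqrt2/3$. Let $\eta>0$ be the corresponding constant in (5). For $m\ge1$ put*

$$M=2^{11}H^2m/\eta^2,\qquad t^*=\lceil9M\log_2^2M\rceil.$$

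*If $\Phi$ is a $\delta$-isometry of order $t^*+m$ with $\delta\le\eta/(16H)$, then for every $w^*$ with at most $m$ nonzero entries and every $t\ge t^*$,*

$$\|V^*-V_t\|\le\frac{4H}{\eta}\,\|V^*-\Phi w^*\|.$$

*In particular, an $m$-sparse $V^*$ is recovered exactly within $t^*$ iterations.*

**Proof** Let $\sigma=\|V^*-\Phi w^*\|$. Call a time $t\le t^*$ *open* if $\|r_t\|>4\sigma/\eta$. Residual norms never increase, so the open times are $0,\dots,T-1$ for some $T$. Since $\|V^*-V_t\|\le H\|r_t\|$, it suffices to prove $T\le t^*$. We may assume $T\ge1$.

*Step 1: correlations are large at open times.* Let $t$ be open, and write $V_t=\Phi w_t$ with $w_t$ supported on $\mathcal I_t$. Let $x_t$ be $w^*$ with its entries in $\mathcal I_t$ set to zero. As $\delta\le1/2$ and $\sigma\le\|r_t\|/4$,

$$\|x_t\|_2\le\|w^*-w_t\|_2\le\sqrt2\,(H\|r_t\|+\sigma)\le2H\|r_t\|.\tag{6}$$

Let $\Pi_t$ be the orthogonal projection onto $\operatorname{span}\Phi_{\mathcal I_t}$, and write $\Pi_t\Phi x_t=\Phi y$ with $y$ supported on $\mathcal I_t$. Then

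$$\|\Phi y\|^2=\langle\Phi y,\Phi x_t\rangle\le\sqrt2\,\delta\,\|\Phi y\|\,\|x_t\|_2,$$

so (6) gives $\|\Phi y\|\le\eta\|r_t\|/4$. The function $v=(I-\Pi_t)V^*$ therefore satisfies

$$\|v-\Phi x_t\|\le\|\Phi y\|+\sigma\le\eta\|r_t\|/2.$$

By Lemma 2,

$$g_t\|x_t\|_1\ge\langle r_t,\Phi x_t\rangle\ge\frac\eta2\|r_t\|^2.\tag{7}$$

In particular, the algorithm does not return at an open time.

*Step 2: group the times by scale.* For $l\in\mathbb Z$, let phase $l$ consist of the open times with $2^{-l-1}<\|r_t\|\le2^{-l}$. These times are consecutive; let $n_l$ be their number. Assign each index $i$ in the support of $w^*$ to the phase of the last open time $t$ with $i\notin\mathcal I_t$. Let $m_l$ be the number of indices assigned to phase $l$, so that $\sum_lm_l\le m$.

All indices assigned to phase $l$ are unselected when that phase begins. By (6), their coefficients have $L_1$ norm at most $2H2^{-l}\sqrt{m_l}$. Any index of the support that is unselected at some time in phase $l$ is assigned to that phase or a later one. Thus, throughout phase $l$,

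$$\|x_t\|_1\le2H2^{-l}b_l,\qquad b_l=\sum_{i\ge0}2^{-i}\sqrt{m_{l+i}}.$$

The triangle inequality for square-summable sequences gives $\sum_lb_l^2\le4m$.

*Step 3: count the iterations.* By (7), $g_t\ge\eta2^{-l}/(16Hb_l)$ throughout phase $l$. Applying Lemma 3 to each nonempty phase gives

$$n_l\le512\,H^2\eta^{-2}\,b_l^2\log_2^2(4T).$$

Summing over $l$ yields $T\le M\log_2^2(4T)$. Since $\log_2^2(4T)\le10\sqrt T$, it follows that $4T\le400M^2\le M^3$. Substituting this back gives $T\le9M\log_2^2M\le t^*$. □

### 4.3. Necessity of the Logarithms

For regression with a well-conditioned dictionary, $O(m)$ iterations suffice. We now show that the extra factor for OMP-BR is present at every positive discount. The example uses the Hilbert matrix, the classical source of the logarithm in triangular truncation (Kwapień & Pełczyński, 1970). We need Hilbert's inequality (Schur, 1911): the $m\times m$ matrix $C$ with zero diagonal and entries $C_{is}=1/(\pi(s-i))$ elsewhere has $\|C\|\le1$.

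**Theorem 4** *For every $\gamma\in(0,1)$ and $m\ge2$, there are a finite reversible chain, an orthonormal dictionary, and an $m$-sparse $V^*$ for which on-policy OMP-BR needs at least*

$$\max\Big\{m,\ \frac{\gamma^4}{512\pi^2}\,m\ln^2(m/2)\Big\}$$

*iterations.*

**Proof** Let $K=\lfloor(\gamma^2\ln(m/2)/(16\pi))^2\rfloor$. It suffices to force $m+Km/2$ iterations. If $K=0$, any target with $m$ nonzero coefficients does so. Assume $K\ge1$.

Form $B$ by stacking $K$ copies of $C/\sqrt K$ and one copy of $(I-C^TC)^{1/2}$. Then $B^TB=I$. On $\mathbb R^m\oplus\mathbb R^m\oplus\mathbb R^{(K+1)m}$, let $A=I-\gamma Q$ with

$$Q=\begin{pmatrix}0&\frac12I&\frac\gamma8B^T\\[2pt]\frac12I&0&\frac12B^T\\[2pt]\frac\gamma8B&\frac12B&0\end{pmatrix}.$$

This matrix is symmetric, and the norms of the blocks in each row sum to at most 1. So $\|Q\|\le1$, and Lemma 1 applies.

The features are the coordinate vectors of the first summand (the *true* features) and of the third (the *decoys*). Let $V^*=(w^*,0,0)$, where $2\ge w^*_1>\dots>w^*_m\ge1$.

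In $A^TA=I-2\gamma Q+\gamma^2Q^2$, the $(1,1)$ block is a multiple of the identity. The $(3,1)$ block is $-\frac{\gamma^2}4B+\frac{\gamma^2}4B=0$. Hence the image under $A$ of each true feature is orthogonal to the image of every other feature. On any selected set, BRM therefore gives the true features their correct weights and the decoys weight zero.

If $x$ is the unselected part of $w^*$, the residual is $A(x,0,0)$. Its correlations with the true features are the entries of $x$, so these features enter in the order $1,\dots,m$. Its correlations with the decoys are the entries of $-\frac{\gamma^2}8Bx$.

Consider the iteration that selects true feature $i\le\lceil m/2\rceil$. At that time

$$(Cx)_i=\sum_{s>i}\frac{w^*_s}{\pi(s-i)}\ge\frac{\ln(m-i+1)}\pi>\frac{\ln(m/2)}\pi.$$

Each of the $K$ decoys corresponding to row $i$ of $C$ then has absolute correlation greater than

$$\frac{\gamma^2\ln(m/2)}{8\pi\sqrt K}\ge2\ge w^*_i.$$

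All $K$ must therefore have been selected already. Recovery requires these $K\lceil m/2\rceil$ decoys in addition to the $m$ true features. □

The constant here is small, so the theorem describes asymptotic growth rather than behavior at practical values of $m$. With Theorems 2 and 3, it completes the proof of Theorem 1.

## 5. Sparse Recovery Behavior of Related Methods

Common discount factors such as 0.95 and 0.99 lie above both critical values. We consider two ways to restore the missing correlation.

*Multi-step residuals:* The process with transitions $P^n$, reward $\sum_{i<n}\gamma^iP^iR$, and discount $\gamma^n$ has the same value function, and $\mu$ remains stationary. Theorem 3 applies to it once $\gamma^n<\sqrt3/2$. Three steps suffice for $\gamma=0.95$, and fifteen for $\gamma=0.99$.

*Hybrid fits:* One can instead move the fit from BRM toward TD. Suppose $\Phi$ is orthonormal and $V^*=\Phi w^*$. Call a fit on $\mathcal I$ *blind* if its residual is nonzero but orthogonal to every unselected feature in the support of $w^*$.

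**Theorem 5** *Let $\xi\in[0,1]$ and $\gamma\in(0,1)$. Some on-policy problem with orthonormal features has a blind $\xi$-fit if and only if $\xi\ge2\sqrt{1-\gamma^2}$.*

**Proof** For a blind fit, the function $v$ of Lemma 2 is a combination of the missing features. So $\langle r,v\rangle=0$, and (3) forces $\xi\ge2c$.

Conversely, suppose $\xi\ge2c$. Set $a=\xi/2$, $b=\sqrt{1-2a^2}$, and $\gamma_0=\sqrt{1-a^2}\le\gamma$. In $\mathbb R^3$ take

$$u=(1,0,0),\qquad v=(0,b,0),\qquad r=\sqrt2\,a(1-a)\,(\sqrt2a,0,b).$$

Let $e=u+v$ and $z=u-v$. Define $G$ to vanish on the third coordinate axis and to satisfy

$$Ge=e-r,\qquad Gz=\frac{1+a}a\,r.$$

We have $\|e\|^2=\|z\|^2=2\gamma_0^2$, $\langle e,z\rangle=2a^2$, $\langle r,e\rangle=2a^2(1-a)$, and $\|r\|^2=2a^2(1-a)^2$. These give

$$\|Ge\|^2=\|Gz\|^2=2\gamma_0^4,\qquad\langle Ge,Gz\rangle=2a^2\gamma_0^2.$$

So $G/\gamma_0$ is an isometry on the span of the first two axes, and $\|G\|=\gamma_0\le\gamma$.

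Apply Lemma 1 with $A=I-G$, $V^*=e$, $\varphi_1=u$, and $\varphi_2=v/b$. Then $R=r$, and

$$\xi\langle r,Gu\rangle=a\langle r,Ge+Gz\rangle=2a^2(1-a)=\langle r,u\rangle.$$

By (1), the $\xi$-fit on $\{1\}$ is zero. Its residual $r$ is nonzero and orthogonal to $\varphi_2$. □

Every positive weight on BRM thus has a critical discount, namely $\sqrt{1-\xi^2/4}$. Theorem 5 concerns the visibility of missing features only. We do not claim the iteration bound of Theorem 3 for $\xi<1$, since Lemma 3 uses the orthogonality of BRM updates.

## 6. Conclusions and Future Work

We have determined the worst-case sparse recovery behavior of OMP-BR for exact, on-policy data and orthonormal features. It takes $\Theta(m\log^2m)$ iterations below a critical discount, and can fail on 2-sparse targets from that discount onward. The critical value is $\sqrt3/2$ in general and $2\sqrt2/3$ for reversible chains. In this setting the loss of correlation comes from the fit: BRM can hide a missing feature from its own residual, while TD cannot. This may bear on the strong empirical performance of OMP-TD reported by Painter-Wakefield & Parr (2012), although we have run no experiments to test it.

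Two directions remain open. Our analysis does not cover sampling noise, including the double sampling that BRM requires for stochastic transitions. Our counterexamples also choose the dictionary freely and use two true features, so the critical discount could be higher for indicator features or for 1-sparse value functions.

## References

Baird, L. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

Geist, M., Scherrer, B., Lazaric, A., and Ghavamzadeh, M. A Dantzig selector approach to temporal difference learning. *ICML*, 2012.

Geramifard, A., Walsh, T. J., Roy, N., and How, J. Batch-iFDD for representation expansion in large MDPs. *UAI*, 2013.

Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*, 2021.

Johns, J. *Basis Construction and Utilization for Markov Decision Processes Using Graphs*. PhD thesis, University of Massachusetts Amherst, 2010.

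Johns, J., Petrik, M., and Mahadevan, S. Hybrid least-squares algorithms for approximate policy evaluation. *Machine Learning*, 76, 2009.

Kwapień, S. and Pełczyński, A. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 34, 1970.

Livshitz, E. and Temlyakov, V. Sparse approximation and recovery by greedy algorithms. *IEEE Transactions on Information Theory*, 60, 2014.

Menshov, D. Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae*, 4, 1923.

Painter-Wakefield, C. and Parr, R. Greedy algorithms for sparse reinforcement learning. *ICML*, 2012. arXiv:1206.6485.

Parr, R., Painter-Wakefield, C., Li, L., and Littman, M. Analyzing feature generation for value-function approximation. *ICML*, 2007.

Rademacher, H. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen*, 87, 1922.

Scherrer, B. Should one compute the temporal difference fix point or minimize the Bellman residual? The unified oblique projection view. *ICML*, 2010.

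Schnass, K. and Vandergheynst, P. Dictionary preconditioning for greedy algorithms. *IEEE Transactions on Signal Processing*, 56, 2008.

Schur, I. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *Journal für die reine und angewandte Mathematik*, 140, 1911.

Tropp, J. A. Greed is good: Algorithmic results for sparse approximation. *IEEE Transactions on Information Theory*, 50, 2004.

Tsitsiklis, J. N. and Van Roy, B. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 42, 1997.

Zhang, T. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Transactions on Information Theory*, 57, 2011.
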